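# THE OPTIMAL PARALLEL TIME OF PROJECTED POINT RELAXATION FOR FIVE-POINT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study projected point relaxation, with a free order of updates and factors in $(0,2]$, for linear complementarity problems with a symmetric, uniformly elliptic five-point matrix on a square grid of $n$ unknowns. On $\alpha\le n$ processors, reducing the error by a suitable fixed factor takes at least $cn/\sqrt\alpha$ parallel steps in the worst case, whatever the order and the factors. We attain this bound up to powers of $\log n$ with the factors 1 and 2 alone. An order steered by residual tests attains it for every right-hand side and every starting vector above the solution. Near the solution it is also attained by orders that are independent of the right-hand side and of the active set: by a periodic order for nondegenerate problems, and in expectation by a random order for all problems.

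*Key words:* Linear complementarity problem, Relaxation method, Ordering, Parallel complexity, Convergence theory.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with

$$z\ge0,\qquad w:=Mz+q\ge0,\qquad z^Tw=0 .$$

For five-point matrices this is the discrete obstacle problem. Its simplest solvers repeat the projected point relaxation

$$z_k\leftarrow\left(z_k-\omega\,w_k/m_{kk}\right)_+ ; \tag{1.1}$$

see Cryer [4], Mangasarian [12], and De Leone and Mangasarian [6]. For the linear model problem, the optimal factor of Young [16] asymptotically needs $O(n^{3/2})$ relaxations per digit, or $O(n^{3/2}/\alpha)$ steps on $\alpha$ processors. The ordering within a sweep was studied by Varga [15] and by Oswald and Zhou [13]. Nearly linear work is achieved by methods with coarse spaces or graph preconditioners; see Tai [14] and Chen, Peng and Wang [2].

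Bai and Huang [1] introduced multisplitting iterations with several relaxation parameters, in which each processor may update any subset of its unknowns. They expected large gains from this freedom. Their theorems establish convergence but no such gain, and their best measured times grow roughly like $n^{3/2}$. Their scheme has a suggestive feature. Suppose that two processors share an unknown with weights $1/2$ and use the factor 2. While the projection is inactive, the effective factor is 2 if both report and 1 if only one does. Timing alone thus produces two factors.

We ask how fast (1.1) can be on $\alpha$ processors when order and factors are both free, with $0<\omega\le2$. For the five-point matrices (2.1) we prove the following, where the upper bounds omit powers of $\log n$.

1. For every $q$ and every start above the solution, an order steered by residual tests reaches relative accuracy $\varepsilon$ in $(n/\sqrt\alpha)\log^2(1/\varepsilon)$ parallel steps. It uses only the factors 1 and 2 (Theorem 4.3).
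2. Near the solution no steering is needed. One periodic order halves the error in $n/\sqrt\alpha$ steps for all nondegenerate $q$, whatever the active set. One random order does so in expectation for all $q$ (Theorems 4.1 and 4.2).
3. No order and no factors improve on $cn/\sqrt\alpha$ in the worst case. A fixed order with a single factor needs $cn^{3/2}$ relaxations, and complete sweeps with any factors need $cn^{7/6}$ (Theorem 5.1).

Thus the best possible gain over Young's bound is $\sqrt{n/\alpha}$, up to logarithms.

A step with $\omega=2$ is a reflection in the energy norm, and we compose such reflections into coarse-grid corrections. Two difficulties have to be met. The composition must run in parallel, and the projection may destroy it wherever the iterate is close to the obstacle. We show that the corrections which survive are sufficient. The proof uses Tai's interpolation by local minima [14] and the Solovay–Kitaev recursion [5]. It also uses an observation of Kornhuber and Yserentant [10]: in the plane, the coarse functions that fit inside a subdomain suffice. Our device of a small moving store of energy recalls Creutz's demon [3] and event-chain Monte Carlo, for which Lei and Krauth [11] report relaxation of harmonic models in very few sweeps.

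These are complexity results, and the powers of $\log n$ are far too large for practical use. The processors follow a prescribed partial order and read current values, so arbitrary delays are not allowed. We do not know whether an order independent of $q$ attains the optimal rate from every starting vector.

## 2. Preliminaries

Let $\Omega=\{1,\dots,N\}^2$, $N\ge2$, $n=N^2$ and $L=2+\log_2n$. Vectors are functions on $\Omega$, extended by zero to $Z^2$. Each edge $x\sim y$ of $Z^2$ has a weight $a_{xy}=a_{yx}\in[1,\kappa]$, and

$$(Mz)_x=\sum_{y\sim x}a_{xy}(z_x-z_y),\qquad x\in\Omega. \tag{2.1}$$

This is a symmetric M-matrix, and $a\equiv1$ gives the test matrix of [1]. The letters $C,c$ denote positive constants depending only on $\kappa$. By $\tilde O(X)$ we mean at most $CXL^b$ with an absolute exponent $b$.

Put $\langle u,v\rangle=u^TMv$ and $\|v\|=\langle v,v\rangle^{1/2}$. Orthogonality always refers to this product. With $v_-=(-v)_+$ we have

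$$\|v\|_2^2\le Cn\|v\|^2,\qquad \|Mv\|_2\le C\|v\|,\qquad\|v_\pm\|\le\|v\|. \tag{2.2}$$

Let $V_S$ be the space of vectors supported in $S$. Let $|v|_S^2$ be the sum of $(v_x-v_y)^2$ over the edges inside $S$.

The solution $z^*$ of the LCP minimizes $f(z)=\frac12\|z\|^2+q^Tz$ over $z\ge0$. With $w^*=Mz^*+q$ and $e=z-z^*$,

$$g(z):=f(z)-f(z^*)=w^Te-\tfrac12\|e\|^2=\tfrac12\|e\|^2+z^Tw^*. \tag{2.3}$$

For $z\ge0$ and $0<\omega\le2$, the step (1.1) does not increase $f$. Let $u_k$ be the $k$-th coordinate vector, scaled so that $\|u_k\|=1$. If $(My+q)_k=0$ and the projection is inactive, then (1.1) acts on $z-y$ as $I-\omega u_k\langle u_k,\cdot\rangle$. For $\omega=2$ this is an orthogonal reflection $R_k$.

Two sets are *separated* if they are disjoint and no edge joins them. Relaxations in separated sets commute, and their effects on $f$ add. A *parallel step* consists of at most $\alpha$ relaxations at pairwise separated sites, where $1\le\alpha\le n$. A *word* is a finite sequence of relaxations. Its *depth* is the number of steps it needs with unlimited processors. Splitting each of these steps into groups of $\alpha$ gives

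$$\text{number of parallel steps}\le \text{length}/\alpha+\text{depth}. \tag{2.4}$$

**Lemma 2.1.** *On a square $S\subset Z^2$ of side at most $4N$, $\max_Sv-\min_Sv\le CL|v|_S$. In particular, $\|v\|_\infty\le CL\|v\|$.*

*Proof.* Join $S$ to any of its sites by $O(L)$ nested squares, each with at least half the side of the preceding one. By the Poincaré inequality, consecutive means of $v$ differ by at most $C|v|_S$. For the last assertion take $S=\{0,\dots,N\}^2$. ∎

For $j\ge0$ and $x\in2^jZ^2$, the *hat* of level $j$ at $x$ is

$$\varphi_{j,x}(y)=(1-2^{-j}|y_1-x_1|)_+\,(1-2^{-j}|y_2-x_2|)_+ .$$

Its support $Q(\varphi)$ is a square of side $2^{j+1}-1$. The hats of one level sum to 1, and

$$\varphi_{j,x}=\sum_{y\in2^iZ^2}\varphi_{j,x}(y)\,\varphi_{i,y},\qquad i\le j. \tag{2.5}$$

For $i=j-1$, the nine hats with a positive coefficient are the *children* of $\varphi=\varphi_{j,x}$. Their supports lie in $Q(\varphi)$. Every hat other than $\varphi$ that is supported in $Q(\varphi)$ is supported in the square of some child.

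A hat is *admissible* if $Q(\varphi)\subset\Omega$; then $\|\varphi\|\le C$. We sort the admissible hats into $m=4(1+\lfloor\log_2N\rfloor)\le CL$ *classes*, according to $j$ and to $2^{-j}x$ modulo 2. The supports within a class are separated. Hence Bessel's inequality gives

$$\sum_{\varphi\text{ admissible}}\langle v,\varphi\rangle^2\le CL\|v\|^2. \tag{2.6}$$

Write $\mu_\varphi(v)=\min_{Q(\varphi)}v$. The next lemma is a form of Tai's decomposition [14].

**Lemma 2.2.** *Let $v\ge0$. For $\varphi=\varphi_{j,x}$ put $c_\varphi=\mu_\varphi(v)-\sum_\psi\psi(x)\mu_\psi(v)$, where $\psi$ runs over level $j+1$. Then*

$$v=\sum c_\varphi\varphi,\qquad0\le c_\varphi\le\mu_\varphi(v),\qquad\sum c_\varphi^2\le CL^3\|v\|^2 .$$

*Consequently, for every $F\subset\Omega$, every $v\in V_F$ and every vector $w$,*

$$(w^Tv)^2\le CL^3\|v\|^2\sum_{Q(\varphi)\subset F}(w^T\varphi)^2. \tag{2.7}$$

*Proof.* Let $I_j=\sum\mu_\varphi(v)\varphi$, summed over level $j$. Then $I_0=v$, and $I_j=0$ for $2^j>N$. By (2.5), $I_j-I_{j+1}=\sum c_\varphi\varphi$, again summed over level $j$.

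The number $c_\varphi$ is a convex combination of the differences $\mu_\varphi(v)-\mu_\psi(v)$ over the parents $\psi$ of $\varphi$. For $2^j\le N$, each difference lies between $0$ and $CL|v|_{Q(\psi)}$ by Lemma 2.1. The supports on one level have bounded overlap, so each level contributes at most $CL^2\|v\|^2$ to $\sum c_\varphi^2$.

For (2.7), apply this to $v_+$ and $v_-$. Only hats supported in $F$ occur, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.3.** *Let $P\subset\Omega$ be a $3\times3$ square and $0<\delta<1/2$. Every rotation of $V_P$, extended by the identity on $V_P^\perp$, is within $\delta$ in operator norm of a product of at most $C\log^7(1/\delta)$ reflections $R_k$, $k\in P$.*

*Proof.* A subspace invariant under $R_k$ either contains $u_k$ or is orthogonal to it. Since $\langle u_k,u_l\rangle<0$ for $k\sim l$, the group generated by the nine reflections acts irreducibly on $V_P$.

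If the group were finite, it would have type $A_9$, $B_9$ or $D_9$ [8, Chapter 2]. In these types, nonorthogonal unit roots have inner product at least $1/2$ in modulus. The four corners of a unit cell would then satisfy $\|\sum u_k\|^2\le4-4=0$, which is impossible. An infinite irreducible subgroup of $O(d)$ generated by reflections is dense in $O(d)$ [7]. Therefore, for any $\delta_0>0$, words of some length at most $\ell_0$ approximate every rotation with error less than $\delta_0$. This property is open in the weights, which range over a compact set. So $\ell_0$ depends only on $\delta_0$ and $\kappa$.

We now use the Solovay–Kitaev recursion. Suppose that length $\ell$ gives accuracy $\delta$. Write a given rotation as $HW$, with $W$ such a word and $\|H-I\|\le\delta$. Then $H$ is a product of at most four plane rotations through angles $O(\delta)$. Each of them is a commutator of two rotations of a three-dimensional space, both within $O(\sqrt\delta)$ of $I$ [5, Section 4.1]. Replacing these by $\delta$-approximations changes the commutator by $O(\delta^{3/2})$ [5, Lemma 1]. Inverses are obtained by reversing words, so length $17\ell$ gives accuracy $O(\delta^{3/2})$. Iterate from a small absolute $\delta_0$, and note that $\log17/\log(3/2)<7$. ∎

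## 3. Construction of the Methods

We first fill a square site by site without creating a sharp front.

**Lemma 3.1.** *Let $S\subset\Omega$ be a square and $k_0\in S$. There are functions $\chi_t:S\to[0,1]$ and sites $k_t\in S$, for $0\le t\le T\le CL|S|$, such that:*

(1) *$\chi_0=0$, $\chi_T=1$ and $k_T=k_0$;*

(2) *$k_t$ equals or is adjacent to $k_{t-1}$, and $\chi_t-\chi_{t-1}$ vanishes off $k_t$;*

(3) *$|\chi_t|_S\le3L^{3/2}$.*

*Proof.* We construct the functions recursively for rectangles. On a single site we take $0$ and then $1$.

Let $R$ have $a$ columns and $b$ rows, where by symmetry $a\ge b$ and $a\ge2$. Put $d=\lfloor a/L\rfloor$. Let $R'$ consist of the first $\lfloor(a+d)/2\rfloor$ columns and $R''$ of the last $\lceil(a+d)/2\rceil$. They share $d$ columns. Define $\rho=0$ on $R'\setminus R''$, $\rho=1$ on $R''\setminus R'$, and $\rho=i/(d+1)$ on the $i$-th shared column. Then $|\rho|_R^2=b/(d+1)\le L$.

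The sequence for $R$ begins with $(1-\rho)\chi'$, where $\chi'$ runs through the sequence for $R'$. It continues with $1-\rho(1-\chi'')$, where $\chi''$ runs through the sequence for $R''$. Each step changes at most one site. Comparing differences edge by edge gives

$$|\chi|_R\le|\rho|_R+|\chi'|_{R'}\qquad\text{or}\qquad|\chi|_R\le|\rho|_R+|\chi''|_{R''},$$

respectively. Since $L\ge4$, both $R'$ and $R''$ have at most $\frac34|R|$ sites. The recursion therefore has depth at most $3L$, which proves (3).

The rectangles at any one depth have total size at most $(1+1/L)^{3L}|S|\le C|S|$. Joining the last site of $R'$ to the first site of $R''$ takes at most $2|R|$ idle steps. Joining both ends of the whole sequence to $k_0$ takes $O(|S|)$ more. Thus $T\le CL|S|$. ∎

**Lemma 3.2.** *Let $S\subset\Omega$ be a square of side at least 3. If $\|x\|=\|y\|\le1$ and $x-y\in V_S$, then some product $U$ of $\tilde O(|S|)$ reflections at sites of $S$ satisfies $\|Ux-y\|\le n^{-10}$.*

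*Proof.* These reflections fix $V_S^\perp$, where $x$ and $y$ have the same component. Words can also be reversed. It therefore suffices to send $u_{k_0}$ to a given unit vector $y\in V_S$ with error at most $\delta=n^{-10}/2$.

By Lemmas 2.1 and 3.1,

$$\|y\chi_t\|\le\|y\|+C\|y\|_\infty|\chi_t|_S\le B:=CL^{5/2}.$$

Put $s_i=1-(1-1/B)^i$. For $i=0,\dots,J-1$, and for $t=0,\dots,T$ within each $i$, consider

$$\psi=s_iy+(s_{i+1}-s_i)\,y\chi_t .$$

Since $s_{i+1}-s_i=(1-s_i)/B$, we have $\|\psi\|\le1$. We store the missing energy at the current site. That is, let $v=\psi+\beta u_{k_t}$, where $\beta$ is a root of $\|v\|=1$ of least modulus. The product of the two roots is $\|\psi\|^2-1$, so $\beta^2\le1-\|\psi\|^2$. We may take the first $v$ to be $u_{k_0}$. For $J=\lceil CBL\rceil$, the last $v$ is within $\delta/2$ of $y$.

Consecutive vectors $v$ have equal norms and differ only inside some $3\times3$ square $P\subset S$. Hence a rotation of $V_P$ sends one to the next. Approximate each rotation within $\delta/(2JT)$ by Lemma 2.3. All maps are isometries, so the errors add. The total length is at most $CJTL^7=\tilde O(|S|)$. ∎

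These words are sequential. To use many processors, we divide the stored energy among many places and balance it locally.

**Lemma 3.3.** *Let $\varphi$ be an admissible hat and $Q=Q(\varphi)$. There are a site $k\in Q$ and a product $U_\varphi$ of reflections at sites of $Q$, of length $\tilde O(|Q|\sqrt\alpha)$ and depth $\tilde O(n/\sqrt\alpha)$, such that $v_\varphi=U_\varphi u_k$ satisfies*

$$\|v_\varphi-\theta\varphi-y_\varphi\|\le n^{-2} \tag{3.1}$$

*for some $\theta\ge c$ and some $y_\varphi\in V_Q$ with $\|y_\varphi\|_2\le C$.*

*Proof.* Let $j$ be the level of $\varphi$. Let $h$ be the power of two with $8N/\sqrt\alpha\le h<16N/\sqrt\alpha$; thus $h\ge8$. If $j=0$, take $U_\varphi=I$. If $1<2^j\le h$, apply Lemma 3.2 with target $\varphi/\|\varphi\|$. This suffices because $|Q|\le2hN\le32n/\sqrt\alpha$.

Now let $K=2^j/h\ge2$. Let $\Gamma$ consist of the $(2K-1)^2$ points $x\in hZ^2$ with $\varphi(x)>0$, and let $p_x$ be the hat of level $\log_2h$ at $x$. For each $x\in\Gamma$ choose a unit vector $\tau_x$, supported in the $5\times5$ square centred at $x$ and orthogonal to all $p_y$, $y\in\Gamma$. This imposes at most nine conditions on 25 unknowns. The $\tau_x$ have separated supports in $Q$, and $\|\tau_x\|_2\le C$.

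For coefficients $s=(s_x)$ that vanish off $\Gamma$, put $P(s)=\sum s_xp_x$. Assign each edge meeting $Q$ to a nearest point of $\Gamma$. Let $E_x(s)$ be the contribution to $\|P(s)\|^2$ of the $O(h^2)$ edges assigned to $x$. It depends only on coefficients within distance $O(h)$ of $x$.

Suppose that neighbouring coefficients on $hZ^2$ differ by at most $2\theta/K$. Then $E_x(s)\le C\theta^2/K^2$. Fix the constant $\theta$ so that this is at most $1/|\Gamma|$. Then

$$X(s)=P(s)+\sum_{x\in\Gamma}\left(|\Gamma|^{-1}-E_x(s)\right)^{1/2}\tau_x$$

is a unit vector.

Let $k$ be a corner of $\Gamma$. We make the following moves between unit vectors.

(a) Pass from $u_k$ to $\tau_k$.

(b) Pass from $\tau_k$ to $X(0)$ by changing the coefficients of two neighbouring $\tau_x$ at a time. Do this first along one row of $\Gamma$, and then along all columns together.

(c) Make $K$ passes over $\Gamma$. In each pass, increase every $s_x$ in turn by $\theta\varphi(x)/K$, and update $X(s)$.

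Neighbouring values $\varphi(x)$ differ by at most $1/K$, so the condition on $s$ holds throughout (c). By (2.5), the final vector is $\theta\varphi+y_\varphi$, where $y_\varphi=\sum b_x\tau_x$ and $\sum b_x^2\le1$. Thus $\|y_\varphi\|_2\le C$.

Each move changes the vector only inside a subsquare of $Q$ of side $O(h)$. Lemma 3.2 realizes it with $\tilde O(h^2)$ reflections in that subsquare. There are at most $9K^3\le n^2$ moves, which gives (3.1). The length is $\tilde O(K^3h^2)=\tilde O(|Q|\sqrt\alpha)$.

Within a pass of (c), or a round of column moves in (b), group the moves by the residue of $x$ modulo a large constant multiple of $h$. The subsquares in one group are separated, so their words run simultaneously. There are $O(K)$ groups in all, and the depth is $\tilde O(Kh^2)=\tilde O(n/\sqrt\alpha)$. ∎

Let $W_\varphi$ be the word consisting of $U_\varphi^{-1}$, one relaxation at $k$ with $\omega=1$, and then $U_\varphi$. Every reflection is executed as the projected step (1.1) with $\omega=2$.

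For $A\subset\Omega$, the *cycle* $Z_A$ takes the classes in order of increasing level. In each class it runs all $W_\varphi$ with $Q(\varphi)\subset A$. It thus begins with a projected Gauss–Seidel sweep of $A$. Its length is $\tilde O(|A|\sqrt\alpha)$ and its depth is $\tilde O(n/\sqrt\alpha)$.

The same cycle contracts when an arbitrary set of unknowns is held fixed.

**Lemma 3.4.** *Let $F\subset A$. Delete from $Z_A$ the relaxations outside $F$, and replace each remaining one by its linear map $I-\omega u_k\langle u_k,\cdot\rangle$. The product has norm at most $1-cL^{-5}$ on $V_F$.*

*Proof.* After the deletion, the last part of $W_\varphi$ is still the inverse of its first part. Hence $W_\varphi$ becomes either the identity or $I-v\langle v,\cdot\rangle$, with a unit vector $v\in V_{Q(\varphi)\cap F}$. If $Q(\varphi)\subset F$, then $v=v_\varphi$. The $i$-th class therefore acts as $I-\Pi_i$, where $\Pi_i$ is an orthogonal projection.

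Let $e_0=e\in V_F$ and $e_i=(I-\Pi_i)e_{i-1}$. Put

$$D=\|e\|^2-\|e_m\|^2=\sum_i\|\Pi_ie_{i-1}\|^2 .$$

Then $\|\Pi_ie\|\le\|\Pi_ie_{i-1}\|+\|e-e_{i-1}\|\le(mD)^{1/2}$. Consequently,

$$\sum_{Q(\varphi)\subset F}\langle e,v_\varphi\rangle^2\le m^2D,\qquad\sum_{k\in F}\langle e,u_k\rangle^2\le4mD .$$

The second bound and (2.2) give the crude estimate $\|e\|^2\le CnmD$. Moreover, $\langle e,y_\varphi\rangle^2\le C\sum_{k\in Q(\varphi)}\langle e,u_k\rangle^2$. Each site lies in at most $m$ supports, and there are at most $mn$ admissible hats. So (3.1) yields

$$\sum_{Q(\varphi)\subset F}\langle e,\varphi\rangle^2\le Cm^2D+Cmn^{-3}\|e\|^2\le CL^2D .$$

Now (2.7), with $w=Me$ and $v=e$, gives $\|e\|^2\le CL^5D$. ∎

Fix $\nu=O(L^5)$ so that $\nu$ such cycles halve the norm.

For $z\ge0$ and an admissible hat $\varphi$, define

$$\eta_\varphi^2=\sum_{Q(\psi)\subset Q(\varphi)}(w^T\psi)^2 .$$

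An admissible hat of level at least 1 is *safe* if

$$\mu_\varphi(z)\ge\Lambda\eta_\varphi,\qquad\Lambda=C_0L^{5/2}, \tag{3.2}$$

and *unsafe* otherwise. The constant $C_0$ is fixed in Lemma 4.1.

The *gain* $G_\varphi$ is $\eta_\varphi^2$ for a safe hat and $0$ for an unsafe one. For the level-0 hat at $k$, it is the decrease of $f$ under (1.1) with $\omega=1$, namely

$$G_\varphi=\max_{t\le z_k}\left(tw_k-\tfrac12m_{kk}t^2\right). \tag{3.3}$$

Let $G$ be the sum of all gains. Each of the following methods starts from a vector $z^0\ge0$.

**Method I.** Repeat the cycle $Z_\Omega$.

**Method II.** Given $z^p$, choose one of the $m$ classes uniformly at random, independently of earlier choices. Obtain $z^{p+1}$ by running $\nu$ cycles $Z_{Q(\varphi)}$ for every hat $\varphi$ of this class.

**Method III.** Fix an integer $r\ge1$. Given $z^p$, choose a class of largest total gain. Obtain $z^{p+1}$ by running $r\nu$ cycles $Z_{Q(\varphi)}$ for every hat $\varphi$ of this class that is not unsafe.

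By (2.4), $\nu$ cycles of Method I or one stage of Method II take $\tilde O(n/\sqrt\alpha)$ parallel steps. A stage of Method III takes $r\,\tilde O(n/\sqrt\alpha)$ steps.

All words depend only on $M$ and $\alpha$, and we do not count their preparation. Methods I and II make no tests. The tests in Method III use sums and minima that cost $O(nL)$ arithmetic operations per stage, or time $\tilde O(n/\alpha)$ in parallel. They only select the order; every change of $z$ is made by (1.1).

## 4. Convergence Theory

We need two lemmas. The first says that the projection does not disturb a safe square. The second says that all other squares of level at least 1 can be ignored when $z$ has to be lowered.

For an admissible hat with support $Q$, define $d_Q\in V_Q$ by $Md_Q=w$ on $Q$. Then $z-d_Q$ minimizes $f$ on $z+V_Q$, and it lowers $f$ by $\frac12\|d_Q\|^2$.

**Lemma 4.1.** *For $C_0$ large enough, the following holds whenever $\varphi$ is safe at $z$. The vector $z-d_Q$ is nonnegative, and $r\nu$ cycles $Z_Q$, with $r\ge1$, produce a vector $z'$ such that*

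$$\|z'-(z-d_Q)\|\le2^{-r}\|d_Q\|,\qquad f(z)-f(z')\ge cG_\varphi/L .$$

*Proof.* For $v\in V_Q$ we have $w^Tv=\langle d_Q,v\rangle$. So (2.7) and (2.6) give

$$cL^{-3}\|d_Q\|^2\le\eta_\varphi^2\le CL\|d_Q\|^2 .$$

Without the projection, every intermediate vector has the form $z-d_Q+d'$, where $d'\in V_Q$ and $\|d'\|\le\|d_Q\|$. By Lemma 2.1, any vector of this form differs from $z$ by at most $CL^{5/2}\eta_\varphi$ in each component. For large $C_0$ it is nonnegative by (3.2). Hence the projection never acts, and Lemma 3.4 applies with $F=A=Q$. The decrease of $f$ is at least $\frac38\|d_Q\|^2$. ∎

No word increases $f$, and the squares of a class are separated. It follows that a stage of Method III satisfies

$$g(z^p)-g(z^{p+1})\ge cL^{-2}G(z^p). \tag{4.1}$$

For Method II the same inequality holds in conditional expectation.

**Lemma 4.2.** *If $0\le v\le z$, then $w^Tv\le\frac14\|v\|^2+CL^3G$.*

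*Proof.* We first show that every unsafe hat $\varphi$ satisfies

$$\mu_\varphi(z)^2\le C\Lambda^2\sum_{Q(\psi)\subset Q(\varphi)}G_\psi. \tag{4.2}$$

Choose an unsafe hat $\psi$ of lowest level with $Q(\psi)\subset Q(\varphi)$. Then

$$\mu_\varphi(z)\le\mu:=\mu_\psi(z)<\Lambda\eta_\psi .$$

By (2.5) and the remarks following it, $\eta_\psi^2$ is at most $C$ times the sum of $\eta^2$ over the children of $\psi$. If $\psi$ has level at least 2, its children are safe, and (4.2) follows. If $\psi$ has level 1, some site $k\in Q(\psi)$ has $|w_k|\ge c\mu/\Lambda$, and also $z_k\ge\mu$. By (3.3) its gain is at least $c\mu^2/\Lambda^2$, and (4.2) follows again.

Each support is contained in at most $m$ admissible supports. Summing (4.2) therefore gives

$$\sum_{\varphi\text{ unsafe}}\mu_\varphi(z)^2\le C\Lambda^2LG\le CL^6G. \tag{4.3}$$

Next, take the decomposition $v=\sum c_\varphi\varphi$ of Lemma 2.2. Working down from the highest level, replace each unsafe hat by its children according to (2.5). The coefficient that reaches $\varphi=\varphi_{j,x}$ is

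$$b_\varphi=c_\varphi+\sum_{\psi\text{ unsafe parent}}\psi(x)\,b_\psi .$$

Comparison with the definition of $c_\varphi$ shows by induction that $0\le b_\varphi\le\mu_\varphi(v)\le\mu_\varphi(z)$. We obtain $v=\sum'b_\varphi\varphi$, where the prime restricts the sum to safe hats and admissible hats of level 0.

The difference $b_\varphi-c_\varphi$ is at most the largest $\mu_\psi(z)$ among the unsafe parents $\psi$, and it is zero if there are none. Every hat has at most nine children. So Lemma 2.2 and (4.3) give

$${\sum}'\,b_\varphi^2\le CL^3\|v\|^2+CL^6G .$$

For any $\lambda\ge1$, each hat in the primed sum satisfies

$$b_\varphi\,w^T\varphi\le\lambda G_\varphi+Cb_\varphi^2/\lambda .$$

For a safe hat this follows from $|w^T\varphi|\le\eta_\varphi$. On level 0 it follows by taking $t=b_\varphi/\lambda\le z_k$ in (3.3). Now sum these inequalities, and take $\lambda$ to be a sufficiently large multiple of $L^3$. ∎

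Since $0\le e_+\le z$, Lemma 4.2 and (2.3) give, for every $z\ge0$,

$$g(z)\le CL^3G-\tfrac14\|e\|^2-w^Te_- . \tag{4.4}$$

**Theorem 4.1.** *Let $M$ be given by (2.1). For every $q$ and every $z^0\ge0$, Method I converges to $z^*$. If $z^*+w^*>0$, then from some cycle on, every $\nu$ cycles at least halve $\|z-z^*\|$. These $\nu$ cycles take $\tilde O(n/\sqrt\alpha)$ parallel steps.*

*Proof.* The values of $f$ do not increase, and the iterates are bounded. The projected Gauss–Seidel sweep is continuous, and it strictly lowers $f$ at every $z\ge0$ other than $z^*$. Hence every limit point of the vectors entering these sweeps is $z^*$. So $g\to0$, and by (2.3) all intermediate iterates converge as well.

Suppose that $z^*+w^*>0$, and let $F=\{k:z_k^*>0\}$. Once the iterates are close enough to $z^*$, every relaxation outside $F$ returns $0$, and the projection is inactive on $F$. After one further sweep, $e\in V_F$ and the relaxations outside $F$ have no effect. Lemma 3.4 with $A=\Omega$ gives the rate. ∎

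**Theorem 4.2.** *Let $M$ be given by (2.1). For every $q$ and every $z^0\ge0$, Method II converges to $z^*$ almost surely. Let $\sigma$ be the least positive component of $z^*$, with $\sigma=\infty$ if $z^*=0$. If $g(z^0)\le c\sigma^2L^{-6}$, then*

$$\mathbb E\,g(z^p)\le(1-cL^{-5})^p\,g(z^0).$$

*Each stage takes $\tilde O(n/\sqrt\alpha)$ parallel steps.*

*Proof.* Almost surely, the four classes of level 0 occur consecutively in a fixed order infinitely often. Convergence then follows as in Theorem 4.1.

The assumed bound on $g$ persists along the iteration. By (2.3) it makes $\|e\|$ at most a small multiple of $\sigma L^{-3}$. On $F=\{k:z_k^*>0\}$ we have $w=Me$, and $z\ge\sigma/2$ by Lemma 2.1. If $Q(\varphi)\subset F$, then (2.6) gives

$$\Lambda\eta_\varphi\le CL^3\|e\|\le\sigma/2 .$$

Such a hat is therefore safe, or else it has level 0 and the constraint in (3.3) is inactive. In both cases $(w^T\varphi)^2\le CG_\varphi$.

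Since $e_-\in V_F$, inequality (2.7) gives

$$|w^Te_-|\le CL^{3/2}\|e\|G^{1/2}\le\tfrac14\|e\|^2+CL^3G .$$

By (4.4), $g\le CL^3G$. The expected form of (4.1) completes the proof. ∎

**Theorem 4.3.** *Let $M$ be given by (2.1), let $q$ be arbitrary, and let $z^0\ge z^*$ and $0<\varepsilon<1/2$. With $r=\lceil C\log(n/\varepsilon)\rceil$, Method III reaches $g(z^p)\le\varepsilon g(z^0)$ within*

$$\tilde O(n/\sqrt\alpha)\,\log^2(1/\varepsilon)$$

*parallel steps.*

*Proof.* Write $g_p=g(z^p)$ and $\delta=CL2^{-r}g_0^{1/2}$. We claim that, in every component,

$$z^p\ge z^*-p\delta. \tag{4.5}$$

This is true for $p=0$. Assume it for $p$. A step of level 0 replaces $z_k$ by

$$\Big(\sum_{l\sim k}a_{kl}z_l-q_k\Big)_+\Big/\,m_{kk},$$

and so preserves (4.5).

For a safe square $Q$, put $y=z^p-d_Q\ge0$, and let $A$ be the set where $y<z^*-p\delta$. Then $A\subset Q$, and $z^*>0$ on $A$. Hence $M(y-z^*)=0$ on $A$. Off $A$ we have $y-z^*\ge-p\delta$, so the maximum principle shows that $A$ is empty. Since $y\ge0$, we also have $\|d_Q\|^2\le2g_0$. By Lemmas 4.1 and 2.1, the computed vector differs from $y$ by at most $\delta$ on $Q$. The squares of the class are separated, so (4.5) holds for $p+1$.

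The vector $w^*$ vanishes on the support of $e_-$. At $z^p$ we therefore have

$$-w^Te_-=-\langle e,e_-\rangle\le\tfrac14\|e\|^2+\|e_-\|^2\le\tfrac14\|e\|^2+Cnp^2\delta^2 .$$

Together with (4.4) and (4.1), this gives

$$g_p-g_{p+1}\ge cL^{-5}\left(g_p-Cnp^2\delta^2\right).$$

Let $P=\lceil CL^5\log(1/\varepsilon)\rceil$. The choice of $r$ makes $CnP^2\delta^2\le\varepsilon g_0/2$. As long as $p<P$ and $g_p>\varepsilon g_0$, each stage therefore multiplies $g_p$ by at most $1-cL^{-5}/2$. Thus $g_P\le\varepsilon g_0$. The number of parallel steps is $Pr\,\tilde O(n/\sqrt\alpha)$. ∎

The hypothesis $z^0\ge z^*$ is easy to meet. From $\|z^*\|^2=-q^Tz^*$ and Lemma 2.1 we get $\|z^*\|_\infty\le CL^2\|q\|_1$. So every sufficiently large constant vector will do; the experiments in [1] also start from a large constant vector.

In all three theorems, the factor 2 may be replaced by any number in $[2-cn^{-2},2]$, with other constants. Indeed, a cycle has length $\tilde O(n^{3/2})$, so this perturbation preserves Lemma 3.4. The remaining arguments use only that the factor lies in $[1,2]$. The results therefore also hold inside the classical range $0<\omega<2$.

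## 5. Optimality Results

Choose $q$ so that $z^*=(1,\dots,1)^T$. Then $w=Me$ and $g=\frac12\|e\|^2$. For any $t>0$, let $z^0=z^*+e^0$, where

$$e^0_x=t\,\sin\frac{\pi x_1}{N+1}\,\sin\frac{\pi x_2}{N+1}. \tag{5.1}$$

This problem is nondegenerate. Its starting vector lies above $z^*$ and can be arbitrarily close to it. The bounds below therefore apply in the settings of Section 4.

**Theorem 5.1.** *There is $\varepsilon_0\in(0,1/2]$, depending only on $\kappa$, for which the following statements hold. All factors are assumed to lie in $(0,2]$.*

(1) *From the start (5.1), reaching $\|e\|\le\varepsilon_0\|e^0\|$ takes at least $cn/\sqrt\alpha$ parallel steps, even if sites and factors are chosen adaptively.*

(2) *If a fixed word with a single factor $\omega$ reduces $\|e\|$ by the factor $\varepsilon_0$ for all starts near $z^*$, then its length is at least $cn^{3/2}$.*

(3) *Suppose the relaxations are grouped into sweeps, each visiting every site once, with adaptively chosen orders and factors. From the start (5.1), reaching $\|e\|\le\varepsilon_0\|e^0\|$ takes at least $cn^{1/6}$ sweeps.*

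*Proof.* We have $\|e^0\|\le Ct$ and $\|e^0\|_1\ge nt/4$. By (2.2), $\|e\|_1\le Cn\|e\|$. So for small $\varepsilon_0$ the required reduction forces

$$\|e-e^0\|_1\ge nt/8. \tag{5.2}$$

Also, $\|e\|\le Ct$ at all times, because $g$ does not increase.

(1) A relaxation moves $z_k$ by at most $2|w_k|/m_{kk}$, and $\|w\|_2\le Ct$. A parallel step therefore moves $z$ by at most $Ct\sqrt\alpha$ in the 1-norm. Compare this with (5.2).

(2) Let the length be $T$. Near $z^*$ the projection is inactive. A relaxation that moves a component by $\Delta$ then lowers $\|e\|^2$ by $m_{kk}\Delta^2(2-\omega)/\omega$. By (5.2) and the Cauchy–Schwarz inequality,

$$T\ge c(2-\omega)n^2 .$$

This settles the case $\omega\le3/2$. For $\omega>3/2$ we use Kahan's determinant argument [9]. The linear error map has determinant of modulus $(\omega-1)^T$, which must be at most $2^{-n}$. Hence $(2-\omega)T\ge cn$. Multiplying the two bounds gives $T^2\ge cn^3$.

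(3) Let $d$ be the displacement over one sweep, and let $S$ be the set of sites visited up to some moment in it. The displacement up to that moment is $d1_S$, so $\|d1_S\|\le Ct$.

Take a square $B\subset\Omega$ of side $\ell\ge2$. Stop the sweep when $S$ first contains a whole row of $B$. If some row of $B$ misses $S$, then all $\ell$ columns meet both $S$ and its complement. Otherwise $\ell-1$ rows do. Each of these lines contains an edge from a site $x\in S$ to a site outside $S$. The values $d_x^2$ at these sites sum to at most $\|d1_S\|^2\le Ct^2$. Summing differences along the lines, and across to the remaining row if there is one, we obtain

$$\sum_{x\in B}d_x^2\le C\left(\ell t^2+\ell^2|d|_B^2\right).$$

Cover $\Omega$ by $O(n/\ell^2)$ such squares with bounded overlap. Since $\|d\|\le Ct$, this gives $\|d\|_2^2\le Ct^2(n/\ell+\ell^2)$. With $\ell=\lceil n^{1/3}\rceil$ we get $\|d\|_1\le Ctn^{5/6}$, and (5.2) proves the assertion. ∎

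Part (1) shows that Theorems 4.1–4.3 are optimal in $n$ and $\alpha$ up to logarithmic factors. Parts (2) and (3) show that the nearly linear work of Method I on one processor needs both of its features: more than one factor, and an order that is not made of sweeps.

## References

[1] Z.Z. Bai, Y.G. Huang, Relaxed asynchronous iterations for the linear complementarity problem, *J. Comput. Math.,* **20** (2002), 97-112.

[2] L. Chen, R. Peng, D. Wang, $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629, 2021.

[3] M. Creutz, Microcanonical Monte Carlo simulation, *Phys. Rev. Lett.,* **50** (1983), 1411-1414.

[4] C.W. Cryer, The solution of a quadratic programming problem using systematic overrelaxation, *SIAM J. Control,* **9** (1971), 385-392.

[5] C.M. Dawson, M.A. Nielsen, The Solovay-Kitaev algorithm, *Quantum Inf. Comput.,* **6** (2006), 81-95.

[6] R. De Leone, O.L. Mangasarian, Asynchronous parallel successive overrelaxation for the symmetric linear complementarity problem, *Math. Programming,* **42** (1988), 347-361.

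[7] M.L. Eaton, M.D. Perlman, Generating $O(n)$ with reflections, *Pacific J. Math.,* **73** (1977), 73-80.

[8] J.E. Humphreys, Reflection Groups and Coxeter Groups, Cambridge University Press, Cambridge, 1990.

[9] W. Kahan, Gauss-Seidel Methods of Solving Large Systems of Linear Equations, Ph.D. thesis, University of Toronto, 1958.

[10] R. Kornhuber, H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, *Contemp. Math.,* **180** (1994), 49-60.

[11] Z. Lei, W. Krauth, Irreversible Markov chains in spin models: Topological excitations, arXiv:1711.08375, 2017.

[12] O.L. Mangasarian, Solution of symmetric linear complementarity problems by iterative methods, *J. Optim. Theory Appl.,* **22** (1977), 465-485.

[13] P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727, 2015.

[14] X.C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, *Numer. Math.,* **93** (2003), 755-786.

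[15] R.S. Varga, Orderings of the successive overrelaxation scheme, *Pacific J. Math.,* **9** (1959), 925-939.

[16] D.M. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.,* **76** (1954), 92-111.
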